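\documentclass[10pt]{amsart}
\usepackage[margin=1.15in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{algo}{Algorithm}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\cC}{\mathcal C}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\dist}{dist}

\title[Multi-steepest descent with a time sweep]{A cubic gain in the number of time windows for ill-conditioned parabolic optimal control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Riahi's multi-steepest descent algorithm solves the optimal control problem for the heat equation by giving each of $\hat n$ time windows its own step-length. Its worst-case rate is governed by a condition number of order $1/\alpha$, where $\alpha$ is the Tikhonov parameter, however large $\hat n$ is. We enlarge its line search by one direction, computed by a sweep over shrinking time windows, and by an explicit space of fixed directions. For any partition and any control region, the condition number in the rate is then at most $120\max\{1,T/(\alpha\hat n^3)\}$. In particular the squared error contracts by a factor below $0.97$, independently of $\alpha$, once $\hat n\ge (T/\alpha)^{1/3}$. The new direction costs a bounded number of heat solves. For a Lipschitz control region in dimension $d$, the number of fixed directions is $O(\hat n^{(d-1)/2})$ up to logarithms. Lower bounds show that neither the original algorithm, nor its deflation by as many fixed directions, nor the plain conjugate gradient method reaches such a rate.
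\end{abstract}
\maketitle

\section{Introduction}

Steering the heat equation to a prescribed final state by a control supported in a subdomain is an ill-posed problem. A Tikhonov term of weight $\alpha$ restores well-posedness. It leaves a cost functional $J$ whose Hessian $A=\nabla^2J$ has a condition number $\kappa$ of order $1/\alpha$, and descent methods slow down accordingly.

Riahi \cite{Riahi} proposed to cut the gradient into $\hat n$ time windows, one per processor, and to optimize one step-length per window. The main result on this algorithm \cite[Theorem 4.2]{Riahi} is
\begin{equation}\label{eq:old}
\|v^k-v^\star\|_A^2\le r^k\|v^0-v^\star\|_A^2,\qquad r=1-\frac{4\kappa}{\kappa(H_k)(\kappa+1)^2},
\end{equation}
where $\kappa(H_k)$ is the condition number of the matrix of the line search. This factor is never smaller than the Kantorovich factor $(\frac{\kappa-1}{\kappa+1})^2$ of ordinary steepest descent, so it shows no benefit from the decomposition. A finer analysis cannot repair this, because the Kantorovich factor is attained for every partition (Proposition~\ref{prop:low1}). A better rate for all initial controls requires a change in the algorithm.

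We keep the iteration of \cite{Riahi} and add to its line search one direction built from gradient steps on shrinking time windows, together with some directions fixed in advance. Theorem~\ref{thm:main} proves \eqref{eq:old} for the resulting algorithm with
\[
r=\Big(\frac{K-1}{K+1}\Big)^2,\qquad K=\min\Big\{\kappa,\ 120\max\Big\{1,\frac{T}{\alpha\hat n^3}\Big\}\Big\}.
\]
The new direction costs at most $15$ heat solves over $[0,T]$, whatever $\hat n$ and $\alpha$ are. The fixed directions are attached to the boundary of the control region. If this boundary is Lipschitz, their number is $O(\hat n^{(d-1)/2})$ up to powers of $\log\hat n$, uniformly in $\alpha$.

Earlier convergence results fall into two groups. The first concerns controls acting on the whole domain. It includes the analyses of time-parallel methods with a terminal cost in \cite{GKS,BSM,KT}, which diagonalize the problem in space, and the $\alpha$-robust bounds of \cite{PSW,BSZ}. For elliptic problems, localized controls are treated in \cite{EN}.

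The second group applies to localized controls through the decay $j^{-2/d}$ of the eigenvalues of $A-\alpha$. Deflation, two-level and low-rank preconditioners \cite{Nic,DD,FTU} treat the leading eigenvalues separately. Removing $m$ of them leaves a condition number of order $1+\kappa m^{-2/d}$, so a rate independent of $\alpha$ takes $m$ of order $\kappa^{d/2}$. Our algorithm needs only $\kappa^{(d-1)/6}$ fixed directions, up to logarithms. For conjugate gradients, the estimates of \cite{AL} give $O(\kappa^{d/(2d+2)})$ iterations at fixed accuracy, and we prove that at least $c\kappa^{1/4}$ are needed. The conjugate gradient form of our method uses $O(\kappa^{(d-1)/6})$ heat solves in total, again up to logarithms. We know of no published bound of this kind for a localized control with a terminal observation.

Several of our tools are borrowed. Sweeps in time were used as preconditioners by Heinkenschloss \cite{Hei}, and dyadic windows accumulating at the final time appear in Lebeau and Robbiano \cite{LR}. The operator $M$ of Section~2 has the Joseph form of filtering theory \cite{BJ}, and we estimate it by the auxiliary space argument \cite{Xu}. On the last window we use Chebyshev polynomials of the fourth kind, as in \cite{Lot}. Proposition~\ref{prop:leak} combines the exponential weights of Davies \cite{Dav} with a repeated Poincar\'e inequality, in the spirit of Bebendorf and Hackbusch \cite{BH}.

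Section~2 describes the construction in Hilbert space. Section~3 applies it to the heat equation and states the algorithm. Section~4 contains the convergence analysis, and Section~5 the lower bounds for classical methods. Section~6 concludes, and the Appendix proves a weighted energy inequality.

Throughout, $\Omega\subset\mathbb R^d$ is a bounded domain and $\Omega_c\subset\Omega$ is open and nonempty. We write $\chi$ for the indicator of $\Omega_c$ and $\bar\chi=1-\chi$. All Hilbert norms and inner products are written $\|\cdot\|$ and $\ip\cdot\cdot$, and $\|v\|_B^2=\ip v{Bv}$. The constants $c,C>0$ depend only on $d,\Omega,\Omega_c,T$ and the diffusion coefficient $\sigma$.

\section{Steepest descent enhanced by a suboptimal controller}

Let $L:U\to\mathcal H$ be a bounded operator between real Hilbert spaces, let $b\in\mathcal H$ and $\alpha>0$, and set
\begin{equation}\label{eq:J}
J(v)=\tfrac12\|Lv-b\|^2+\tfrac\alpha2\|v\|^2,\qquad A=\alpha+L^*L .
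\end{equation}
If $v^\star$ is the minimizer, then $\nabla J(v)=A(v-v^\star)$. We call \emph{controller} a bounded linear map $R:\mathcal H\to U$, and we define its cost at a target $z$ by
\[
\cC(z)=\|z-LRz\|^2+\alpha\|Rz\|^2 .
\]
A controller turns a gradient $g$ into a direction $Mg$, where
\begin{equation}\label{eq:M}
M=\alpha^{-1}EE^*+RR^*,\qquad E=\mathrm{Id}-RL .
\end{equation}
The target $Lv$ can be reached at cost $\alpha\|v\|^2$ by using $v$ itself. If $R$ does nearly as well, then $M$ is comparable to $A^{-1}$.

\begin{prop}\label{prop:M}
Let $X\subset U$ be a finite-dimensional subspace and let $c_0\ge0$. Assume that $\cC(z)\le\|z\|^2$ for all $z$, and that $\cC(Lv)\le c_0^2\alpha\|v\|^2$ for all $v\perp X$. Put $Z=EX$. Then
\[
\|g\|_{A^{-1}}^2\le\|g\|_M^2\quad(g\in U),\qquad
\|g\|_M^2\le\big((c_0+1)^2+4\big)\|g\|_{A^{-1}}^2\quad(g\perp Z).
\]
\end{prop}

\begin{proof}
We have $\|g\|_M^2=\alpha^{-1}\|E^*g\|^2+\|R^*g\|^2$. Let $v=A^{-1}g$. Since $v=Ev+RLv$,
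\[
\|v\|_A^2=\ip gv=\ip{E^*g}v+\ip{R^*g}{Lv}\le\|g\|_M\|v\|_A .
\]
As $\|v\|_A=\|g\|_{A^{-1}}$, this is the first inequality.

Next, $\|u\|_A$ is the norm of $(Lu,\sqrt\alpha\,u)$ in $\mathcal H\times U$. The triangle inequality gives, for all $z$ and $v$,
\[
\|Rz\|_A\le\cC(z)^{1/2}+\|z\|\le2\|z\|,\qquad
\|Ev\|_A\le\cC(Lv)^{1/2}+\sqrt\alpha\,\|v\| .
\]
If $g\perp Z$, then $E^*g\perp X$, and hence
\[
\|Mg\|_A\le(c_0+1)\alpha^{-1/2}\|E^*g\|+2\|R^*g\|\le\big((c_0+1)^2+4\big)^{1/2}\|g\|_M .
\]
We conclude with $\|g\|_M^2=\ip g{Mg}\le\|g\|_{A^{-1}}\|Mg\|_A$.
\end{proof}

We also need the classical Kantorovich estimate, in a form that allows extra directions.

\begin{prop}\label{prop:step}
Let $Z\subset V$ be finite-dimensional subspaces of $U$. Let $B$ be self-adjoint, with $\|f\|_{A^{-1}}^2\le\|f\|_B^2\le K\|f\|_{A^{-1}}^2$ for all $f\perp Z$. Suppose that $g=\nabla J(v)$ satisfies $g\perp Z$ and $Bg\in V$. Then the minimizer $v^+$ of $J$ over $v+V$ satisfies $\nabla J(v^+)\perp Z$ and
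\[
\|v^+-v^\star\|_A\le\frac{K-1}{K+1}\,\|v-v^\star\|_A .
\]
\end{prop}

\begin{proof}
Put $e=v-v^\star$, $e^+=v^+-v^\star$ and $g^+=Ae^+$. We may assume $e^+\ne0$. By optimality $g^+\perp V$. Thus $g^+\perp Z$, $\ip{g^+}{Bg}=0$, and $\ip{g^+}{A^{-1}g}=\ip{g^+}{e^+}=\|e^+\|_A^2$. The vectors $f=g/\|e\|_A$ and $f^+=g^+/\|e^+\|_A$ are unit vectors for the $A^{-1}$-inner product, and their product is $t=\|e^+\|_A/\|e\|_A$. Therefore
\[
2+2t\le\|f+f^+\|_B^2=\|f-f^+\|_B^2\le K(2-2t),
\]
which gives $t\le(K-1)/(K+1)$.
\end{proof}

\section{Application to the control of the heat equation}

\subsection{The distributed control problem}
Let $\Lambda=-\sigma\Delta$ with homogeneous Dirichlet conditions, and $S(t)=e^{-t\Lambda}$. Take $\mathcal H=L^2(\Omega)$ and $U=L^2(0,T;L^2(\Omega_c))$. Controls are extended by zero in space and time. For $u\in U$ and all $t\ge0$, set
\[
y_u(t)=\int_0^tS(t-s)u(s)\,ds,\qquad Lu=y_u(T),\qquad\text{so that}\quad (L^*z)(t)=\chi S(T-t)z\quad(t\le T).
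\]
With $b=y^{target}-S(T)y_0$, the functional \eqref{eq:J} is the one of \cite[Section 3.1]{Riahi}. If $u$ is supported in a time interval of length $\ell$, then
\begin{equation}\label{eq:basic}
\|y_u(t)\|\le\sqrt\ell\,\|u\|,\qquad \|\Lambda^{1/2}y_u(t)\|^2\le\tfrac12\|u\|^2 .
\end{equation}
Both bounds follow from the Cauchy--Schwarz inequality on each eigenmode of $\Lambda$, the second because $\lambda\int_0^\infty e^{-2\lambda s}ds=\frac12$. Thus $L$ is compact and $\kappa=1+\|L\|^2/\alpha\le1+T/\alpha$. We assume $\alpha\le T/2$, since otherwise $\kappa\le3$.

Fix an arbitrary partition of $[0,T]$ into intervals $I_1,\dots,I_{\hat n}$, and let $\pi_n$ be multiplication by $\one_{I_n}$. Algorithm~3 of \cite{Riahi} minimizes $J$ over $v^k+\operatorname{span}\{\pi_n\nabla J(v^k):n\le\hat n\}$.

\subsection{The time-domain sweep}
Let $q=2^N$ be the smallest power of two with $q\ge2$ and $q\ge\min\{\hat n,(T/\alpha)^{1/3}\}$. Put
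\[
h=\frac Tq,\qquad \beta=\max\Big\{1,\frac T{\alpha\hat n^3}\Big\}.
\]
If $q\ge4$, minimality gives $q<2\hat n$ and $T/\alpha>q^3/8\ge q$. So in all cases
\begin{equation}\label{eq:q}
q\le2\hat n,\qquad \alpha\le h,\qquad T/q^3\le\alpha\beta .
\end{equation}
With $s_j=2^{-j}T$, the windows of the sweep are
\[
W_j=(T-2s_j,\,T-s_j)\quad(1\le j\le N),\qquad W_{N+1}=(T-h,\,T),
\]
and we write $L_j=L\one_{W_j}$. For a uniform partition with $\hat n=q$, each $W_j$ is a union of windows $I_n$. The controller takes one gradient step on each of $W_1,\dots,W_N$ in turn, and then $q$ gradient steps on the short window $W_{N+1}$.

\begin{algo}[The controller $R$]\label{alg:R}
The input is $z_0=z\in L^2(\Omega)$.
\begin{enumerate}
\item For $j=1,\dots,N$, set $u_j=s_j^{-1}L_j^*z_{j-1}$ and $z_j=z_{j-1}-Lu_j$.
\item Start from $u=0$ and, for $i=1,\dots,q$, update
\[
u\leftarrow u-x_i^{-1}\big(\alpha u+L_{N+1}^*(L_{N+1}u-z_N)\big),\qquad x_i=2h\sin^2\frac{i\pi}{2q+1}.
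\]
Denote the result by $R_hz_N$.
\item Return $Rz=u_1+\dots+u_N+R_hz_N$.
\end{enumerate}
\end{algo}

The operators $E$ and $M$ are now given by \eqref{eq:M}.

\subsection{The fixed directions}\label{sec:Z}
The sweep handles well the heat that stays in $\Omega_c$. The fixed directions account for the heat that leaves it. If $\Omega_c=\Omega$, put $Y=\{0\}$. Otherwise let
\[
\rho_c=\dist(\cdot,\Omega_c),\qquad\rho_e=\dist(\cdot,\Omega\setminus\Omega_c),\qquad p=\lceil11+2\ln q\rceil .
\]
For $\tau>0$, tile $\mathbb R^d$ by cubes of side $\delta_\tau=\frac12\sqrt{\sigma\tau/(dp)}$. Let $\mathcal Q_\tau$ be the set of cubes that meet the strip
\[
\Sigma_\tau=\{x\in\Omega:\ \rho_c(x)+\rho_e(x)\le p\sqrt{\sigma\tau}\}.
\]
Let $Y\subset U$ be spanned by the adjoint states
\begin{equation}\label{eq:Y}
t\mapsto\one_{W_j}(t)\,\chi\,S\big(\sup W_j+i\tau/p-t\big)\one_{Q\cap\Omega},
\end{equation}
where $1\le j\le N+1$, $\tau\in\{\frac12|W_j|,|W_j|,2|W_j|,\dots,T\}$, $1\le i\le p$ and $Q\in\mathcal Q_\tau$. Both $Y$ and $Y^\perp$ are stable under multiplication by each $\one_{W_j}$. Finally, set
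\[
X=Y+L^*R^*Y,\qquad Z=EX,\qquad m=\dim Z\le2\dim Y .
\]
These spaces do not depend on $y_0$ or $y^{target}$.

\subsection{The algorithm and its cost}

\begin{algo}[Multi-steepest descent with a time sweep]\label{alg:main}
The input is any $v^0\in U$. First replace it by the minimizer of $J$ over $v^0+Z$. Then, for $k=0,1,\dots$:
\begin{enumerate}
\item Compute $g^k=\nabla J(v^k)$ and $Mg^k$.
\item Let $(f_i)$ list $\pi_1g^k,\dots,\pi_{\hat n}g^k$, $Mg^k$ and a fixed basis of $Z$. Compute the final states $Lf_i$ in parallel; those of the basis of $Z$ are stored.
\item Assemble $(D_k)_i=\ip{g^k}{f_i}$ and $(H_k)_{il}=\ip{Lf_i}{Lf_l}+\alpha\ip{f_i}{f_l}$.
\item Solve $H_k\Theta=-D_k$ and set $v^{k+1}=v^k+\sum_i\Theta_if_i$.
\end{enumerate}
\end{algo}

The system in step (4) is consistent, and every solution yields the minimizer of $J$ over $v^k+\operatorname{span}\{f_i\}$.

We count a forward or backward heat solve over a duration $\ell$ as $\ell/T$ \emph{solves}. This corresponds to a uniform time step, as used in \cite{Riahi}. Step (1) of Algorithm~\ref{alg:R} has total duration $\sum_j4s_j\le4T$, and step (2) has duration $2qh=2T$. So $R$ costs at most $6$ solves.

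The same holds for $R^*$. Indeed $R_h=\Phi(A_h)L_{N+1}^*$, where $A_h=\alpha+L_{N+1}^*L_{N+1}$ and $\Phi$ is a polynomial of degree $q-1$. Hence $R^*g=\xi_0$, where
\[
\xi_N=L_{N+1}\Phi(A_h)g,\qquad\xi_{j-1}=\xi_j+s_j^{-1}L_j(g-L_j^*\xi_j).
\]
With $w=\alpha^{-1}(g-L^*\xi_0)$ we have $Mg=w+R(\xi_0-Lw)$. Thus $Mg$ and its final state cost at most $15$ solves. Each generator of $Z$ also costs a bounded number of solves, and these are computed once and independently of one another.

\section{Convergence analysis of Algorithm~\ref{alg:main}}

We verify the assumptions of Proposition~\ref{prop:M}. Write $\cC_h(\zeta)=\|\zeta-LR_h\zeta\|^2+\alpha\|R_h\zeta\|^2$ for the cost of the last stage. Since $R_h$ is linear, $\cC_h^{1/2}$ is a seminorm. Since the windows are disjoint,
\begin{equation}\label{eq:split}
\cC(z)=\alpha\sum_{j=1}^N\|u_j\|^2+\cC_h(z_N).
\end{equation}

\begin{prop}\label{prop:sweep}
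For all $z,\zeta\in L^2(\Omega)$ and all controls $\tilde u$ supported in $W_{N+1}$,
\[
\cC_h(\zeta)\le\|\zeta\|^2,\qquad
\cC_h(L\tilde u)\le\tfrac32\alpha\beta\|\tilde u\|^2,\qquad
h\sum_{j=1}^N\|u_j\|^2\le\|z\|^2,\qquad
\cC(z)\le\|z\|^2 .
\]
\end{prop}

\begin{proof}
Let $u_*$ minimize $F(u)=\|\zeta-L_{N+1}u\|^2+\alpha\|u\|^2$, so that $F(u)=F(u_*)+\|u-u_*\|_{A_h}^2$. Step (2) of Algorithm~\ref{alg:R} gives $u_*-R_h\zeta=P(A_h)u_*$, where
\[
P(x)=\prod_{i=1}^q\Big(1-\frac x{x_i}\Big)=\frac{\sin((2q+1)\vartheta)}{(2q+1)\sin\vartheta}\qquad\text{for }x=2h\sin^2\vartheta .
\]
The two expressions agree because both are polynomials of degree $q$ in $x$, with the same zeros and the same value at $0$. By \eqref{eq:basic} and \eqref{eq:q}, the spectrum of $A_h$ lies in $[0,2h]$. On this interval $|P|\le1$ and $xP(x)^2\le2h/(2q+1)^2\le\alpha\beta/2$. The first bound gives $\cC_h(\zeta)\le F(0)=\|\zeta\|^2$. The second gives
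\[
\cC_h(\zeta)\le F(u_*)+\tfrac12\alpha\beta\|u_*\|^2\le\tfrac32\beta F(u_*).
\]
For $\zeta=L\tilde u$ we have $F(u_*)\le F(\tilde u)=\alpha\|\tilde u\|^2$, which proves the second claim.

For $j\le N$ we have $\ip{z_{j-1}}{Lu_j}=s_j\|u_j\|^2$ and $\|Lu_j\|^2\le s_j\|u_j\|^2$. Hence $\|z_j\|^2+s_j\|u_j\|^2\le\|z_{j-1}\|^2$, and summation gives
\[
\|z_N\|^2+\sum_{j=1}^Ns_j\|u_j\|^2\le\|z\|^2 .
\]
The last two claims follow from $\alpha\le h\le s_j$ and \eqref{eq:split}.
\end{proof}

The next result says that a control orthogonal to $Y$ leaves almost no heat outside $\Omega_c$, shortly after it is switched off.

\begin{prop}\label{prop:leak}
Let $u\perp Y$. Then
\begin{equation}\label{eq:leak}
\|\bar\chi\,y_u(t)\|\le\frac{\sqrt T}{20q^2}\,\|u\|
\end{equation}
for $T+h/2\le t\le2T$. If $u$ vanishes on $W_{N+1}$, then \eqref{eq:leak} holds for $T-h/2\le t\le2T$.
\end{prop}

\begin{proof}
We may assume $\Omega_c\ne\Omega$. Suppose first that $u$ is supported in a single window $W_j$, of length $\ell$ and right endpoint $t_0$. Fix $\tau\in\{\ell/2,\ell,\dots,T\}$ and put
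\[
y=y_u,\qquad t_i=t_0+\frac{i\tau}p,\qquad
\psi_i=\frac1{\sqrt{\sigma\tau}}\Big[\Big(1-\frac ip\Big)\rho_c-\frac ip\rho_e\Big]\qquad(0\le i\le p).
\]
Each $\psi_i$ is Lipschitz with constant $(\sigma\tau)^{-1/2}$. So Lemma~\ref{lem:weight} gives
\begin{equation}\label{eq:w}
\|e^{\psi_i}S(t)f\|^2+\sigma t\,\|e^{\psi_i}\nabla S(t)f\|^2\le e^{4t/\tau}\|e^{\psi_i}f\|^2 .
\end{equation}
Since $\psi_0=0$ on $\Omega_c$ and $\ell\le2\tau$, the definition of $y_u$ yields $\|e^{\psi_0}y(t_0)\|\le e^4\sqrt\ell\,\|u\|$.

Let $1\le i\le p$. We have $\psi_i\le\psi_{i-1}$ everywhere, and $\psi_i\le\psi_{i-1}-1$ on $\Omega\setminus\Sigma_\tau$. Extended by zero, $y(t_i)$ belongs to $H^1(\mathbb R^d)$. Orthogonality of $u$ to \eqref{eq:Y} means that $y(t_i)$ has mean zero on each $Q\in\mathcal Q_\tau$. On such a cube the Poincar\'e constant is $\delta_\tau/\pi$, and $\psi_{i-1}$ oscillates by at most $1/2$. Hence
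\[
\int_Qe^{2\psi_i}y(t_i)^2\le\frac{e\,\delta_\tau^2}{\pi^2}\int_Qe^{2\psi_{i-1}}|\nabla y(t_i)|^2\le e^{-2}\frac{\sigma\tau}p\int_Qe^{2\psi_{i-1}}|\nabla y(t_i)|^2 .
\]
We sum over the cubes and add the part outside the strip. Since $y(t_i)=S(\tau/p)y(t_{i-1})$, estimate \eqref{eq:w} gives
\begin{align*}
\|e^{\psi_i}y(t_i)\|^2&\le e^{-2}\Big(\|e^{\psi_{i-1}}y(t_i)\|^2+\frac{\sigma\tau}p\|e^{\psi_{i-1}}\nabla y(t_i)\|^2\Big)\\
&\le e^{-2+4/p}\|e^{\psi_{i-1}}y(t_{i-1})\|^2 .
\end{align*}
After $p$ steps, $\|e^{\psi_p}y(t_0+\tau)\|\le e^{6-p}\sqrt\ell\,\|u\|$. Now $\psi_p=0$ on $\Omega\setminus\Omega_c$, so one more use of \eqref{eq:w} gives
\[
\|\bar\chi\,y(t)\|\le e^{8-p}\sqrt\ell\,\|u\|\le\frac{\sqrt\ell}{20q^2}\|u\|\qquad(\tau\le t-t_0\le2\tau).
\]
As $\tau$ varies, this covers $\ell/2\le t-t_0\le2T$. Here $t_0+\ell/2$ is at most $T-h/2$ for $j\le N$, and equals $T+h/2$ for $j=N+1$.

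For a general $u\perp Y$, apply this bound to each $\one_{W_j}u$ and use $\sum_j|W_j|^{1/2}\|\one_{W_j}u\|\le\sqrt T\|u\|$.
\end{proof}

We come to the central estimate.

\begin{prop}\label{prop:key}
If $v\perp X$, then $\cC(Lv)\le92\,\alpha\beta\,\|v\|^2$.
\end{prop}

\begin{proof}
Let $\|v\|=1$ and run Algorithm~\ref{alg:R} on $z=Lv$. By \eqref{eq:basic}, $\|z\|^2\le T$ and $\|\Lambda^{1/2}z\|^2\le\frac12$. By the definition of $X$, both $v$ and $Rz$ are orthogonal to $Y$. Hence so are the controls
\[
v_j=v-u_1-\dots-u_j\qquad(0\le j\le N),
\]
which satisfy $Lv_j=z_j$. Proposition~\ref{prop:sweep} gives $\|v_j\|\le1+\sqrt q\le2\sqrt q$. Put
\[
\eta=\frac{\sqrt T}{20q^2}\cdot2\sqrt q=\frac{\sqrt h}{10q}.
\]
Then $N\eta\le\sqrt h/20$, and $\eta\le\sqrt{\alpha\beta}/10$ by \eqref{eq:q}. Since $S(s)z_j=y_{v_j}(T+s)$, Proposition~\ref{prop:leak} gives
\begin{equation}\label{eq:eta}
\|\bar\chi S(s)z_j\|\le\eta\qquad(h\le s\le T,\ 0\le j\le N).
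\end{equation}

\emph{Step 1: the first $N$ windows.} We have $L_jL_j^*=\int_{s_j}^{2s_j}S(s)\chi S(s)\,ds$. Writing $\chi=1-\bar\chi$, we get
\[
z_j=\phi(s_j\Lambda)z_{j-1}+\frac1{s_j}\int_{s_j}^{2s_j}S(s)\bar\chi S(s)z_{j-1}\,ds,\qquad
\phi(x)=\int_1^2(1-e^{-2xt})\,dt .
\]
Note that $0\le\phi(x)\le\min\{1,3x\}$ for $x\ge0$. Define $\zeta_0=z$ and $\zeta_j=\phi(s_j\Lambda)\zeta_{j-1}$. By \eqref{eq:eta} and induction, $\|z_j-\zeta_j\|\le j\eta\le\sqrt h/20$.

For $j\ge2$, the multiplier taking $z$ to $\zeta_{j-1}$ is at most $\min\{1,6s_j\lambda\}$ at an eigenvalue $\lambda$ of $\Lambda$. Summing two geometric series gives
\[
\sum_j\frac{\min\{1,6s_j\lambda\}^2}{s_j}=\lambda\sum_j\min\Big\{\frac1{s_j\lambda},\,36s_j\lambda\Big\}\le24\lambda .
\]
Consequently
\[
\sum_{j=1}^N\frac{\|\zeta_{j-1}\|^2}{s_j}\le\frac2T\|z\|^2+24\|\Lambda^{1/2}z\|^2\le14,\qquad
\|\zeta_N\|^2\le3h\|\Lambda^{1/2}z\|^2\le\tfrac32h .
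\]
Now $\|u_j\|\le s_j^{-1/2}\|z_{j-1}\|$ and $\sum_{j\le N}1/s_j\le2/h$. Minkowski's inequality therefore gives
\begin{equation}\label{eq:early}
\Big(\sum_{j=1}^N\|u_j\|^2\Big)^{1/2}\le\sqrt{14}+\frac{\sqrt2}{20}\le4,\qquad
\|z_N\|\le\Big(\sqrt{\tfrac32}+\tfrac1{20}\Big)\sqrt h\le1.3\sqrt h .
\end{equation}

\emph{Step 2: the last window.} We show that a bounded control on $W_{N+1}$ almost reaches $z_N$. Split $v_N=v'+w$ with $v'=\one_{W_{N+1}}v$. The control $w$ is orthogonal to $Y$ and vanishes on $W_{N+1}$. By \eqref{eq:early}, $\|w\|\le5$; also $\|w\|\le\|v_N\|\le2\sqrt q$. Its state $y=y_w$ satisfies
\[
\|y(T)\|=\|z_N-Lv'\|\le2.3\sqrt h .
\]
On $W_{N+1}$ this state evolves freely, so \eqref{eq:basic} gives $\frac d{dt}\|y\|^2=-2\|\Lambda^{1/2}y\|^2\ge-25$. Together with Proposition~\ref{prop:leak}, this yields
\[
\|y(t)\|^2\le(2.3^2+12.5)h\le18h,\qquad\|\bar\chi\,y(t)\|\le\eta\qquad(T-h/2\le t\le T).
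\]
Let $w'=\frac2h\one_{(T-h/2,T)}\chi y$. Then $\|w'\|\le6$. Since $S(T-t)y(t)=y(T)$ on this interval,
\[
Lw'=y(T)-\frac2h\int_{T-h/2}^TS(T-t)\bar\chi\,y(t)\,dt .
\]
So $\tilde u=v'+w'$ is supported in $W_{N+1}$, with $\|\tilde u\|\le7$ and $\|z_N-L\tilde u\|\le\eta$. By Proposition~\ref{prop:sweep},
\[
\cC_h(z_N)^{1/2}\le\eta+\cC_h(L\tilde u)^{1/2}\le\Big(\tfrac1{10}+7\sqrt{\tfrac32}\Big)\sqrt{\alpha\beta}\le\sqrt{76\,\alpha\beta}.
\]
Finally, \eqref{eq:split} and \eqref{eq:early} give $\cC(z)\le16\alpha+76\alpha\beta\le92\alpha\beta$.
\end{proof}

\begin{theorem}\label{thm:main}
Let $0<\alpha\le T/2$. For every partition of $[0,T]$ into $\hat n$ intervals and every initial control $v^0$, the iterates of Algorithm~\ref{alg:main} satisfy
\[
\|v^k-v^\star\|_{A}^2\le\Big(\frac{K-1}{K+1}\Big)^{2k}\|v^0-v^\star\|_{A}^2,\qquad
K=\min\Big\{\kappa,\ 120\max\Big\{1,\frac T{\alpha\hat n^3}\Big\}\Big\}.
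\]
In particular, the factor per iteration is below $0.97$ whenever $\hat n\ge(T/\alpha)^{1/3}$.

The number $m$ of fixed directions is $0$ if $\Omega_c=\Omega$. If $\Omega_c$ has a Lipschitz boundary, then
\begin{equation}\label{eq:m}
m\le C\,\hat n^{(d-1)/2}(\ln2\hat n)^{4+d/2},
\end{equation}
with $C$ independent of $\alpha$ and of the partition. For arbitrary $\Omega_c$, \eqref{eq:m} holds with $\hat n^{d/2}$ in place of $\hat n^{(d-1)/2}$.
\end{theorem}

\begin{proof}
By Propositions~\ref{prop:sweep} and~\ref{prop:key}, Proposition~\ref{prop:M} applies with $c_0^2=92\beta$. Since $\beta\ge1$ and $(\sqrt{92}+1)^2+4<120$, we obtain
\begin{equation}\label{eq:equiv}
\|g\|_{A^{-1}}^2\le\|g\|_M^2\quad(g\in U),\qquad\|g\|_M^2\le120\beta\,\|g\|_{A^{-1}}^2\quad(g\perp Z).
\end{equation}
The initial correction does not increase the error, and it makes the gradient orthogonal to $Z$. Each search space contains $Z$, $Mg^k$ and $g^k=\sum_n\pi_ng^k$. By induction, Proposition~\ref{prop:step} applies at every iteration, both with $B=M$ and the constant $120\beta$, and with $B=\alpha^{-1}\mathrm{Id}$ and the constant $\kappa$. This proves the rate, and $(119/121)^2<0.97$.

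It remains to count the generators \eqref{eq:Y}. There are at most $(N+1)(N+2)p$ triples $(j,\tau,i)$, and always $h/2\le\tau\le T$. The cubes of $\mathcal Q_\tau$ lie in a fixed bounded set, so
\[
\#\mathcal Q_\tau\le C\delta_\tau^{-d}\le C(pq)^{d/2}.
\]
They also lie within distance $2p\sqrt{\sigma\tau}$ of $\partial\Omega_c$. If this boundary is Lipschitz, their total volume is at most $Cp\sqrt\tau$, and then $\#\mathcal Q_\tau\le Cp^{1+d/2}q^{(d-1)/2}$. We conclude with $N+2\le C\ln q$, $p\le C\ln q$, $q\le2\hat n$ and $m\le2\dim Y$.
\end{proof}

\begin{remark}
For a Lipschitz control region, $m=o(\hat n)$ when $d\le2$, so the line search remains of order $\hat n$. When $d=3$, each of the $\hat n$ processors prepares a polylogarithmic number of fixed directions. The directions $\pi_ng^k$ enter the proof only through the bound $K\le\kappa$. The factor $\hat n^{-3}$ comes from the sweep.
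\end{remark}

With conjugate directions, the space $Z$ need not be computed at all.

\begin{cor}\label{cor:cg}
Let $K'=120\beta$. The conjugate gradient method preconditioned by $M$ satisfies
\[
\|v^k-v^\star\|_A\le2\Big(\frac{\sqrt{K'}-1}{\sqrt{K'}+1}\Big)^{k-m}\|v^0-v^\star\|_A\qquad(k\ge m).
\]
If $\Omega_c$ is Lipschitz and $\hat n=\lceil(T/\alpha)^{1/3}\rceil$, it reduces the error by a factor $\varepsilon\in(0,1)$ with at most
\[
C\big((T/\alpha)^{(d-1)/6}(\ln(T/\alpha))^{4+d/2}+\ln(1/\varepsilon)\big)
\]
solves in total.
\end{cor}

\begin{proof}
The operator $MA$ is self-adjoint for the $A$-inner product, with quadratic form $e\mapsto\|Ae\|_M^2$. By \eqref{eq:equiv} and the min-max principle, its spectrum lies in $[1,K']$, apart from at most $m$ eigenvalues $\lambda_i>K'$. The method minimizes $\|P(MA)(v^0-v^\star)\|_A$ over polynomials of degree at most $k$ with $P(0)=1$. As in \cite{AL}, take for $P$ the product of $\prod_i(1-x/\lambda_i)$ and the Chebyshev polynomial of degree $k-m$ for $[1,K']$, normalized at $0$. The first factor vanishes at each $\lambda_i$ and is at most $1$ in modulus on $[1,K']$. The second gives the stated bound. The number of solves follows from \eqref{eq:m} and $\beta=1$.
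\end{proof}

\section{Comparison with classical methods}

We compare by lower bounds on the same control problem.

\subsection{Multi-steepest descent, with or without deflation}

\begin{prop}\label{prop:low1}
Fix any partition and any subspace $Z\subset U$ of finite dimension $m\ge0$. Run Algorithm~\ref{alg:main} with this $Z$ but without the direction $Mg^k$. There are $v^0\ne v^\star$ and $K_Z\ge1+c\,\alpha^{-1}(m+1)^{-2/d}$ such that
\[
\|v^k-v^\star\|_A=\Big(\frac{K_Z-1}{K_Z+1}\Big)^k\|v^0-v^\star\|_A\qquad\text{for all }k .
\]
For $m=0$, which is the algorithm of \cite{Riahi}, one can take $K_Z=\kappa$.
\end{prop}

\begin{proof}
Place rescaled copies of a smooth bump in $m+1$ disjoint balls of $\Omega_c$, of radius $\varrho=c(m+1)^{-1/d}$. Every $f$ in their span satisfies $\|\Lambda f\|\le C\varrho^{-2}\|f\|$ and $\|\chi S(s)f\|\ge\|f\|-s\|\Lambda f\|$. Integration over $s\le c\varrho^2$ gives $\|L^*f\|^2\ge c\varrho^2\|f\|^2$. So the $(m+1)$-th largest eigenvalue $\gamma$ of $L^*L$ is at least $c(m+1)^{-2/d}$.

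The compression of $A^{-1}$ to $Z^\perp$ is $\alpha^{-1}$ minus a compact nonnegative operator. The span of $m+1$ leading eigenvectors of $L^*L$ meets $Z^\perp$ nontrivially. So this compression has a smallest eigenvalue $1/\mu$, with $\mu\ge\alpha+\gamma$, and $\mu=\alpha\kappa$ if $m=0$. If $u$ is a corresponding eigenvector, then $A(u+z)=\mu u$ for some $z\in Z$.

The controls $\partial_t\varphi-\sigma\Delta\varphi$, with $\varphi$ smooth and compactly supported in the interior of $I_n\times\Omega_c$, form an infinite-dimensional subspace of $\ker L$. We can thus choose $w\in\ker L\cap Z^\perp$ with $\|\pi_nw\|=\|\pi_nu\|$ for all $n$.

Suppose that the gradient is $g=w\pm u$. The step $-\frac2{\mu+\alpha}(g\pm z)$ belongs to the search space and produces the gradient $\frac{\mu-\alpha}{\mu+\alpha}(w\mp u)$. This vector is orthogonal to $Z$ and to every $\pi_ng$, so the step is the optimal one. Moreover $w+u$ and $w-u$ have the same $A^{-1}$-norm, because $\ip u{A^{-1}w}$ equals both $\ip uw/\alpha$ and $\ip uw/\mu$ and hence vanishes. Take $v^0=v^\star+A^{-1}(w+u)$ and $K_Z=\mu/\alpha$.
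\end{proof}

Without the sweep, a rate independent of $\alpha$ therefore requires at least $c\alpha^{-d/2}$ fixed directions as $\alpha\to0$, however they are chosen. With the sweep and a Lipschitz control region, $O(\alpha^{-(d-1)/6})$ suffice up to logarithms.

\subsection{Krylov methods}

The next bound covers conjugate gradients and gradient descent with any rule for a scalar step-length. Its last step is a standard duality argument; compare \cite{Gre}.

\begin{prop}\label{prop:low2}
There is $c>0$ with the following property. If $1\le k\le c\,\alpha^{-1/4}$, there is $v^0\neq v^\star$, with gradient $g^0$, such that every $v\in v^0+\operatorname{span}\{g^0,Ag^0,\dots,A^{k-1}g^0\}$ satisfies $\|v-v^\star\|_A\ge\frac14\|v^0-v^\star\|_A$.
\end{prop}

\begin{proof}
Let $\mathcal S$ be the spectrum of $L^*L$. It is compact and countable, and all its points, including $0$, are eigenvalues.

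\emph{Step 1: the gaps of $\mathcal S$.} Complexify the spaces. Fix $\varphi\in C_c^\infty(\Omega_c)$ with $\|\varphi\|=1$. For $\omega\ge1$ put $f=\varphi e^{\mathrm i\omega x_1}$ and $\lambda=\sigma\omega^2$. Then $\|(\Lambda-\lambda)^lf\|\le C\omega^l$ for $l=1,3$. Distinguishing $x\ge\lambda/2$ from $0\le x<\lambda/2$, we see that
\[
|e^{-sx}-e^{-s\lambda}|\le s|x-\lambda|e^{-s\lambda/2}+(2|x-\lambda|/\lambda)^3 .
\]
Since $\chi f=f$, it follows that
\[
\|S(s)\chi S(s)f-e^{-2s\lambda}f\|\le2\|S(s)f-e^{-s\lambda}f\|\le C\big(\omega se^{-s\lambda/2}+\omega^{-3}\big).
\]
Integration over $(0,T)$ gives $\|LL^*f-f/(2\lambda)\|\le C\omega^{-3}$. Hence, for some constant $C_0$,
\begin{equation}\label{eq:gaps}
\dist(x,\mathcal S)\le C_0x^{3/2}\qquad(0\le x\le1/(2\sigma)).
\end{equation}

\emph{Step 2: polynomials bounded on $\mathcal S$.} Let $P\ne0$ be a real polynomial of degree at most $k$ with $|P|\le1$ on $\mathcal S$. Set $a=a_0/k^2$ with $a_0=\min\{1/(2\sigma),(24C_0)^{-2}\}$, and
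\[
\tilde P(x)=P(x)(1-x/a)^{7k},\qquad\Gamma=\max_{[0,a]}|\tilde P| .
\]
We have $|P|\le(4/3)^{7k}\Gamma$ on $[0,a/4]$. By the extremal growth of Chebyshev polynomials, $|P|\le14^k(4/3)^{7k}\Gamma$ on $[0,a]$. Thus $|\tilde P|\le(14(2/3)^7)^k\Gamma<\Gamma$ on $[a/2,a]$, and the maximum is attained at some $x_*\le a/2$.

By \eqref{eq:gaps} there is $\gamma\in\mathcal S$ with $|\gamma-x_*|\le C_0x_*^{3/2}\le x_*/2$. Between these two points $x(a-x)\ge x_*a/8$. Bernstein's inequality $|\tilde P'(x)|\le8k\Gamma/\sqrt{x(a-x)}$ then gives
\[
|\tilde P(\gamma)-\tilde P(x_*)|\le12\,C_0k\sqrt a\;\Gamma\le\Gamma/2 ;
\]
this is trivial if $x_*=0$. As $|\tilde P(\gamma)|\le1$, we get $\Gamma\le2$. Using Chebyshev growth once more,
\[
|P(-\alpha)|\le|\tilde P(-\alpha)|\le2\cosh\big(16k\sqrt{\alpha/a}\big)\le4,
\]
provided $16k^2\sqrt{\alpha/a_0}\le1$. This condition defines $c$.

\emph{Step 3: the initial control.} By the Hahn--Banach and Riesz theorems, there are real numbers $(c_\gamma)_{\gamma\in\mathcal S}$ with $\sum|c_\gamma|\le4$ and $P(-\alpha)=\sum c_\gamma P(\gamma)$ whenever $\deg P\le k$. Choose $e^0=v^0-v^\star$ whose component in the eigenspace of $\gamma$ has squared $A$-norm $|c_\gamma|$. Every admissible $v$ has error $e=P(L^*L)e^0$, with $\deg P\le k$ and $P(-\alpha)=1$. By the Cauchy--Schwarz inequality, $1\le\|e^0\|_A\|e\|_A$. Since $\|e^0\|_A^2\le4$, the claim follows.
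\end{proof}

In dimension two, the setting of the experiments in \cite{Riahi}, these methods need at least $c\alpha^{-1/4}$ solves. Corollary~\ref{cor:cg} needs $O(\alpha^{-1/6})$ up to logarithms, and only a power of $\ln(1/\alpha)$ in dimension one. In dimension three its exponent $1/3$ improves the usual upper estimate $3/8$ for conjugate gradients, but we prove a separation only in the number of iterations of Algorithm~\ref{alg:main}, not in total work.

\section{Conclusion}

A sweep over shrinking time windows, together with fixed directions attached to the boundary of the control region, makes the rate of multi-steepest descent improve with the number of windows. The effective condition number drops from order $1/\alpha$ to order $1+1/(\alpha\hat n^3)$, at a bounded number of additional heat solves per iteration.

The analysis concerns the continuous distributed control problem in exact arithmetic, and the constants have not been optimized. Our cost counts include heat solves only; Algorithm~\ref{alg:main} also requires the inner products and the dense system of its line search. Fully discrete estimates, numerical tests and the Dirichlet boundary control problem of \cite{Riahi} are not treated here.

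\appendix
\section{A weighted energy inequality}

The following form of Davies' estimate \cite{Dav} requires no regularity of $\partial\Omega$.

\begin{lemma}\label{lem:weight}
Let $\psi$ be Lipschitz on $\mathbb R^d$ with $|\nabla\psi|\le a$. For $f\in L^2(\Omega)$ and $t>0$,
\[
\|e^\psi S(t)f\|^2+\sigma t\,\|e^\psi\nabla S(t)f\|^2\le e^{4\sigma a^2t}\|e^\psi f\|^2 .
\]
\end{lemma}

\begin{proof}
The function $y(t)=S(t)f$ is smooth for $t>0$ with values in $H_0^1(\Omega)$. Put $F=\|e^\psi y\|^2$ and $D=\sigma\|e^\psi\nabla y\|^2$. Testing the heat equation with $e^{2\psi}y$ and with $e^{2\psi}\partial_ty$ gives
\begin{align*}
F'&\le-2D+4a\sqrt{\sigma FD}\le-D+4\sigma a^2F,\\
D'&\le-2\|e^\psi\partial_ty\|^2+4a\sqrt{\sigma D}\,\|e^\psi\partial_ty\|\le2\sigma a^2D .
\end{align*}
Hence $(F+tD)'\le4\sigma a^2(F+tD)$. By the spectral theorem, $t\|\Lambda^{1/2}S(t)f\|^2\to0$ as $t\to0$, so $F+tD\to\|e^\psi f\|^2$. Gronwall's lemma concludes the proof.
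\end{proof}

\end{document}
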